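\documentclass[aps,pra,onecolumn,nofootinbib,amsmath,amssymb]{revtex4-2}
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\DeclareMathOperator{\tr}{tr}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Ncl}{\mathcal{N}_{\mathrm{cl}}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\brho}{\boldsymbol{\rho}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\proj}[1]{|#1\rangle\langle#1|}
\allowdisplaybreaks

\begin{document}

\title{Maximal Quantum Leakage Can Survive Generic Local Noise\\ at Rates Above the Classical Capacity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Classical data are encoded in $k$ finite-dimensional quantum systems, and each system then passes through an independent copy of a noisy channel. We ask how many bits of maximal quantum leakage per system can survive the noise, with a total loss that vanishes as $k$ grows. For encodings into commuting states, this threshold is the classical capacity of the channel. For general encodings, it is the regularized mutual information between a quantum reference and a measurement of the channel output. Our main result is that the second threshold is strictly larger than the first for almost every channel with input and output dimensions at least two. It suffices that the Choi matrix has full rank and that the range of the adjoint channel generates the full matrix algebra. No additivity of the Holevo information is assumed. For unital qubit channels, we determine exactly when the gap occurs and give an explicit lower bound on it. In particular, under local qubit depolarizing noise of any strength $0<p<1$, there are leakage rates at which commuting encodings lose a number of bits linear in $k$, while suitable non-commuting encodings lose $o(1)$ bits.
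\end{abstract}

\maketitle

\section{Introduction}
This paper studies how much protection a secret receives from the noise of the quantum device that stores it. Exposure is measured by the maximal quantum leakage $\Q$ of Farokhi~\cite{farokhi}, the quantum version of maximal leakage~\cite{issa}. If a secret $X=x$ is encoded in a state $\rho^x$, then $2^{\Q}$ is the largest factor by which measuring that state can raise the probability of guessing a possibly randomized function of $X$.

Noise never increases $\Q$. For global depolarizing noise, the leakage after the noise is an explicit function of the leakage before it~\cite[Proposition~5]{farokhi}. Local noise is less well understood. If each of $k$ qubits is depolarized with probability $p$, then~\cite[Proposition~6]{farokhi} gives
\begin{align}\label{eq:old}
\Q_{\mathrm{after}}\leq\log_2\big(p^k+(1-p^k)2^{\Q_{\mathrm{before}}}\big).
\end{align}
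For $p<1$, the guaranteed reduction is exponentially small in $k$. Some encodings do lose almost nothing. For example, the labels of a good error-correcting code can be read equally well before and after the noise. This suggests a question. \textit{What is the largest leakage rate, in bits per system, that local noise can leave intact?} We call this rate the \textit{leakage threshold} of the noise. Below it, an analyst who knows only the leakage of the noiseless encoding cannot count on the noise for any protection.

The example of codes points to the classical capacity $C$. We prove that $C$ is the answer when the states $\rho^x$ commute, even if they are entangled. The general answer is different:
\begin{quote}
For almost every channel with input and output dimensions at least two, and for every depolarizing channel with $0<p<1$, there are encodings whose leakage rate is strictly above the classical capacity and whose leakage is reduced by only $o(1)$ bits by the noise.
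\end{quote}
This does not conflict with the converse to the coding theorem. The adversary need not recover $X$, whose alphabet can be much larger than $2^{\Q}$. What survives is the adversary's multiplicative advantage.

We first prove a coding theorem for the threshold (Theorem~\ref{thm:formula}) and solve the commuting case (Theorem~\ref{thm:commuting}). The main result is Theorem~\ref{thm:gap}. It says that, for a channel with a full-rank Choi matrix, the threshold can equal $C$ only if $C$ is already attained by a canonical classical-input part of the channel. Both quantities are given by regularized formulas, and regularization cannot in general be removed from $C$~\cite{hastings}. The proof therefore has to improve on arbitrary entangled codewords, by an amount proportional to their length. For unital qubit channels we obtain a complete criterion and explicit rates (Theorem~\ref{thm:qubit}).

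Some remarks on earlier work are in order. Recent papers on maximal quantum leakage treat state discrimination, multiple copies and channel-valued encodings~\cite{xiao}, as well as continuity~\cite{zhao}. The worst-case curve used here is an analogue of the nonlinear data-processing curves of~\cite{calmon}. Our constraint on encodings also appears in the study of informationally restricted correlations~\cite{tavakoli}, where quantum encodings are known to outperform classical ones in noiseless tasks. For classical channels, our one-shot problem reduces to the non-signalling coding program of Matthews~\cite{matthews} (see~\cite{mw} for quantum versions), and the bound in Theorem~\ref{thm:commuting} adapts the rounding idea of Barman and Fawzi~\cite{barman}.

The quantity in Theorem~\ref{thm:formula} is the Henderson--Vedral correlation~\cite{hv}, optimized over channel inputs and regularized. For a fixed state, its regularization is the one-way distillable common randomness of Devetak and Winter~\cite{dw}. The closest earlier separation is due to Garc\'ia-Patr\'on, Matthews, and Winter~\cite{gmw}. They showed that, for measurement channels, randomness can be distributed with back-communication at the entanglement-assisted capacity $C_E$, which can exceed $C$. Theorem~\ref{thm:formula} turns these channels into examples for leakage. Their output is classical, so measuring it costs nothing; our main result covers generic channels with quantum outputs. Shirokov~\cite{shirokov} related the equality of $C_E$ and the single-letter Holevo information to classical-quantum structure. Theorem~\ref{thm:gap} is in the same spirit, but it separates two regularized quantities that lie between those two. Our two-layer codes follow the pattern of Shor's trade-off codes~\cite{shor}. The use of an $\epsilon\log(1/\epsilon)$ gain against an $O(\epsilon)$ loss is familiar from work on coherent information~\cite{lw,siddhu}.

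Section~\ref{sec:def} defines and characterizes the threshold. Section~\ref{sec:prop} compares it with the classical capacity, and Section~\ref{sec:noise} treats qubit noise. Section~\ref{sec:conc} lists what remains open. All proofs are in Appendix~\ref{sec:proofs}.

\subsection{Preliminary Definitions and Notations}
Hilbert spaces are finite-dimensional, alphabets are finite, and logarithms are in base two. The identity operator is $\one$, and $h$ is the binary entropy. A channel $\N$ maps a system $A$ of dimension $d_A$ to a system $B$ of dimension $d_B$. Its adjoint is $\N^\dag$, and identity channels on other systems are suppressed. We say that $\N$ has \textit{full rank} if its Choi matrix $\sum_{j,j'}\ket{j}\bra{j'}\otimes\N(\ket{j}\bra{j'})$ is positive definite. It is \textit{classical-quantum} if it consists of a projective measurement followed by the preparation of a state that depends on the outcome.

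An \textit{encoding} is a family of states $\brho=(\rho^x)_{x\in\mathbb{X}}$, and $\N(\brho):=(\N(\rho^x))_x$. By~\cite[Theorem~1]{farokhi}, its leakage satisfies $2^{\Q(\brho)}=\sup\sum_y\max_x\tr(\rho^xF_y)$, where the supremum is over positive operator-valued measures (POVMs). Merging the outcomes that have the same maximizer and applying semidefinite duality~\cite{ykl,xiao} gives
\begin{align}\label{eq:sdp}
2^{\Q(\brho)}=\max_{\{F_x\}}\sum_x\tr(\rho^xF_x)=\min\{\tr\omega:\ \omega\succeq\rho^x\text{ for all }x\}.
\end{align}
Taking $\omega=\one$ shows that $\Q$ is at most the logarithm of the dimension.

The Holevo information $\chi(\N)$ is the maximum of $I(U;B)$ over input ensembles with a classical label $U$. The classical capacity is $C(\N)=\lim_k\chi(\N^{\otimes k})/k=\sup_k\chi(\N^{\otimes k})/k$. The entanglement-assisted capacity $C_E(\N)$ is the maximum of $I(R;B)$ over states $\N(\rho_{RA})$. It is additive, and it equals $C$ for classical-quantum channels~\cite{wilde,shirokov}. We also use four standard facts.
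\begin{itemize}
\item[(F1)] \textit{Random coding}~\cite{hn}. Fix an ensemble $\{p_u,\beta^u_B\}$ and $r<I(U;B)$. Draw $\lceil2^{kr}\rceil$ codewords independently from $p^{\otimes k}$. There are decoding POVMs whose expected average error tends to zero.
\item[(F2)] \textit{Stein's lemma}~\cite{hp}. If $r<D(\omega\|\pi)$, there are tests $0\preceq T_k\preceq\one$ with $\tr(\omega^{\otimes k}T_k)\to1$ and $\tr(\pi^{\otimes k}T_k)\leq2^{-kr}$.
\item[(F3)] \textit{Gentle measurement}~\cite{wilde}. If $0\preceq D\preceq\one$ and $\tr(\rho D)=1-\xi$, then $\|\rho-D^{1/2}\rho D^{1/2}\|_1\leq2\sqrt\xi$.
\item[(F4)] \textit{Continuity}~\cite{winter}. If $\frac12\|\rho_{BR}-\sigma_{BR}\|_1=t$, their conditional entropies $S(B|R)$ differ by at most $2t\log d_B+(1+t)h(t/(1+t))$. Since $h(x)\leq2\sqrt{x(1-x)}$, their mutual informations $I(B;R)$ differ by at most $4(1+\log d_B)\sqrt t$.
\end{itemize}
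Finally, a qubit with Bloch vector $v$ has entropy $1-g(|v|^2)$, where
\begin{align}\label{eq:g}
g(t):=1-h\Big(\frac{1+\sqrt t}{2}\Big)=\frac1{\ln2}\sum_{m\geq1}\frac{t^m}{2m(2m-1)},\qquad g'(x^2)=\frac1{4x}\log\frac{1+x}{1-x}.
\end{align}
The function $g$ is increasing and strictly convex on $[0,1]$, and $g'(t)\to\infty$ as $t\to1$.

\section{Definition and Characterization of the Leakage Threshold}\label{sec:def}
Suppose that the analyst knows the noise and an upper bound $q\geq0$ on the leakage before the noise. The best bound that can be certified after the noise is
\begin{align*}
\Gamma_{\N}(q):=\sup\{\Q(\N(\brho)):\ \Q(\brho)\leq q\}.
\end{align*}
The supremum is over encodings with any finite alphabet. Let $\Gamma^{\mathrm{com}}_{\N}(q)$ be the same supremum over encodings whose states commute pairwise. Post-processing gives $\Gamma^{\mathrm{com}}_{\N}(q)\leq\Gamma_{\N}(q)\leq q$.

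\begin{definition}[Leakage Threshold]
A rate $r\geq0$ survives $\N$ if $kr-\Gamma_{\N^{\otimes k}}(kr)\to0$ as $k\to\infty$. The leakage threshold $\LL(\N)$ is the supremum of the surviving rates. The threshold $\LL^{\mathrm{com}}(\N)$ is defined in the same way from $\Gamma^{\mathrm{com}}$.
\end{definition}

By~\eqref{eq:sdp}, survival has a direct meaning. There are encodings with leakage $kr-o(1)$ for which the noise multiplies the optimal probability of guessing a uniform $X$ by $1-o(1)$. The next lemma replaces the search over encodings by a hypothesis test.

\begin{lemma}\label{lem:oneshot}
For every channel $\N$ and $q\geq0$,
\begin{align}\label{eq:oneshot}
2^{\Gamma_{\N}(q)-q}=\sup\sum_y\tr\big[(T_y\otimes F_y)\,\N(\rho_{RA})\big].
\end{align}
The supremum is over states $\rho_{RA}$, POVMs $\{F_y\}$ on $B$, and operators $0\preceq T_y\preceq\one$ on $R$ such that $\tr(\rho_RT_y)\leq2^{-q}$ for every $y$.
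\end{lemma}
\begin{proof} See Appendix~\ref{pf:oneshot}. \end{proof}

In~\eqref{eq:oneshot}, the test on the reference $R$ may depend on the outcome obtained on $B$. For a code, $R$ holds a message and is read in a fixed basis. The two uses of the reference can be combined, and their rates add.

\begin{proposition}\label{prop:layers}
Let $m\geq1$. With probability $p_u$, prepare $\rho^u_{RA^m}$, apply $\N^{\otimes m}$, and measure $B^m$ with a POVM $\{F^u_y\}_y$. Call the outcome $Y$. Then every rate
\begin{align*}
0\leq r<\frac1m\big[I(U;B^m)+I(R;Y|U)\big]
\end{align*}
survives $\N$, where $I(U;B^m)$ is evaluated before the measurement.
\end{proposition}
\begin{proof} See Appendix~\ref{pf:layers}. \end{proof}

Let $J(\N)$ be the supremum of $I(R;Y)$ over all states $\rho_{RA}$ and all POVMs on the part $B$ of $\N(\rho_{RA})$, with outcome $Y$.

\begin{theorem}\label{thm:formula}
For every channel $\N$,
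\begin{align*}
\LL(\N)=\lim_{k\to\infty}\frac1kJ(\N^{\otimes k}).
\end{align*}
Every rate below $\LL(\N)$ survives. If $r>\LL(\N)$, then $\limsup_k2^{\Gamma_{\N^{\otimes k}}(kr)-kr}\leq\LL(\N)/r$.
\end{theorem}
\begin{proof} See Appendix~\ref{pf:formula}. \end{proof}

For commuting encodings, error correction is essentially the only way to preserve leakage. Let $P_{\N}(K)$ be the largest average probability of correctly transmitting one of $K$ equally likely messages through $\N$.

\begin{theorem}\label{thm:commuting}
For every channel $\N$, we have $\LL^{\mathrm{com}}(\N)=C(\N)$. Moreover, for all $q\geq0$,
\begin{align}\label{eq:round}
\Gamma^{\mathrm{com}}_{\N}(q)\leq q+\log P_{\N}(\lfloor2^q\rfloor)+\log e.
\end{align}
\end{theorem}
\begin{proof} See Appendix~\ref{pf:commuting}. \end{proof}

By~\eqref{eq:round}, commuting encodings lose a linear number of bits at rates above $C$ whenever the success probability of codes decays exponentially at those rates. K\"onig and Wehner~\cite{kw} proved this decay for unital qubit channels and depolarizing channels; see~\cite{ct} for general channels.

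\section{Properties of the Leakage Threshold}\label{sec:prop}
The threshold lies between the unassisted and the entanglement-assisted capacity, and it can equal either one.

\begin{proposition}\label{prop:bounds}
$C(\N)\leq\LL(\N)\leq\min\{C_E(\N),\log d_A,\log d_B\}$. For classical-quantum channels, $\LL=C$. For measurement channels $\rho\mapsto\sum_y\tr(\rho F_y)\proj{y}$, $\LL=C_E$.
\end{proposition}
\begin{proof} See Appendix~\ref{pf:bounds}. \end{proof}

To say when the first inequality is strict, we isolate the part of the input that the channel treats as a classical label.

\begin{definition}[Classical Part]
Let $\mathcal M$ be the algebra generated by the range of $\N^\dag$. It is a unital $*$-algebra. Let $\{P_j\}$ be the minimal projections of its center. The classical part of $\N$ is the classical-quantum channel
\begin{align*}
\Ncl(\rho):=\sum_j\tr(P_j\rho)\,\frac{\N(P_j)}{\tr P_j}.
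\end{align*}
\end{definition}

The channel $\Ncl$ is obtained from $\N$ by pre-processing, so $C(\Ncl)\leq C(\N)$. If $\mathcal M$ is commutative, then $\Ncl=\N$. If $\mathcal M$ is the full matrix algebra, then $\Ncl$ is constant and has zero capacity.

\begin{theorem}\label{thm:gap}
If $\N$ has full rank and $C(\N)>C(\Ncl)$, then $\LL(\N)>C(\N)$.
\end{theorem}
\begin{proof} See Appendix~\ref{pf:gap}. \end{proof}

The proof starts from a nearly optimal ensemble on $k$ systems. Each system is coupled, with strength $\epsilon$, to its own reference. This costs $O(\epsilon k)$ bits of Holevo information. We then construct a measurement of the output whose $k$ outcome bits are exactly independent and, on average, have correlation of order $\sqrt\epsilon$ with the corresponding references. The references are nearly pure, so these correlations are worth $\Omega(\epsilon k\log(1/\epsilon))$ bits. All constants are independent of $k$.

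\begin{corollary}\label{cor:generic}
Let $d_A,d_B\geq2$.
\begin{itemize}
\item[(i)] If $\N$ has full rank and $\mathcal M$ is the full matrix algebra, then $\LL(\N)>C(\N)$. These channels form an open dense set of full Lebesgue measure among all channels from $A$ to $B$. When $d_A=d_B=d$, they include the depolarizing channels $\mathcal D_{p,d}(\rho)=(1-p)\rho+p\one/d$ with $0<p<1$.
\item[(ii)] If $\N$ has full rank and $d_A=2$, then $\LL(\N)=C(\N)$ if and only if $\N$ is classical-quantum.
\end{itemize}
\end{corollary}
\begin{proof} See Appendix~\ref{pf:generic}. \end{proof}

The rank assumption cannot simply be dropped, since the identity channel has $\LL=C=\log d_A$. By Proposition~\ref{prop:bounds}, the channels of Theorem~\ref{thm:gap} also satisfy $C_E>C$, whether or not their Holevo information is additive.

\section{Effect of Local Qubit Noise on Maximal Leakage}\label{sec:noise}
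A unital qubit channel acts on Bloch vectors by a real $3\times3$ matrix. Let $\lambda_1\geq\lambda_2\geq\lambda_3$ be the singular values of this matrix. By King's additivity theorem~\cite{king}, the classical capacity is $g(\lambda_1^2)$. For these channels no rank assumption is needed.

\begin{theorem}\label{thm:qubit}
For every unital qubit channel $\N$ and every $b\in[0,1]$,
\begin{align}\label{eq:qubit}
\LL(\N)\geq g(\lambda_1^2b)+g\big(b+\lambda_2^2(1-b)\big)-g(b).
\end{align}
Furthermore, $\LL(\N)>C(\N)$ if and only if $\lambda_1<1$ and $\lambda_2>0$. In that case, for every $r$ with $C(\N)<r<\LL(\N)$, there is $c>0$ such that, as $k\to\infty$,
\begin{align*}
\Gamma_{\N^{\otimes k}}(kr)=kr-o(1),\qquad\Gamma^{\mathrm{com}}_{\N^{\otimes k}}(kr)\leq k(r-c)+O(1).
\end{align*}
\end{theorem}
\begin{proof} See Appendix~\ref{pf:qubit}. \end{proof}

The construction uses a code built from mixed states polarized along one axis. The adversary decodes it with negligible disturbance and then measures every qubit along a perpendicular axis.

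For $\mathcal D_{p,2}$, put $a=(1-p)^2$. The bound~\eqref{eq:qubit} exceeds the capacity by
\begin{align*}
g(ab)+g(a+b-ab)-g(a)-g(b),
\end{align*}
which is positive for all $a,b\in(0,1)$ by strict convexity. In the other direction, an elementary refinement of~\eqref{eq:old} shows that local depolarizing noise does protect every encoding whose leakage rate is large enough.

\begin{proposition}\label{prop:local}
For every encoding $\brho$ on $k$ qubits,
\begin{align*}
2^{\Q(\mathcal D_{p,2}^{\otimes k}(\brho))}\leq\sum_{j=0}^k\binom kj(1-p)^jp^{k-j}\min\{2^j,2^{\Q(\brho)}\}.
\end{align*}
Consequently, $kr-\Gamma_{\mathcal D_{p,2}^{\otimes k}}(kr)$ grows linearly in $k$ if $r>1-p$, and $\LL(\mathcal D_{p,2})\leq1-p$.
\end{proposition}
\begin{proof} See Appendix~\ref{pf:local}. \end{proof}

Table~\ref{tab:values} evaluates the bounds. For instance, when $p=0.4$, a leakage of $0.3k$ bits can survive the noise, but every commuting encoding with this leakage loses a fixed fraction of it for large $k$.

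\begin{table}[h]
\caption{Thresholds of $\mathcal D_{p,2}$ in bits per qubit. The lower bound is~\eqref{eq:qubit} with $b=0.64$. The upper bound is $\min\{1-p,C_E\}$, where $C_E=2-h(3p/4)-(3p/4)\log3$.}
\label{tab:values}
\begin{ruledtabular}
\begin{tabular}{cccc}
$p$ & $\LL^{\mathrm{com}}=C$ & Lower bound on $\LL$ & Upper bound on $\LL$\\
\hline
0.2 & 0.531 & 0.577 & 0.800\\
0.4 & 0.278 & 0.309 & 0.600\\
0.6 & 0.119 & 0.133 & 0.294
\end{tabular}
\end{ruledtabular}
\end{table}

\section{Conclusions and Future Work}\label{sec:conc}
We characterized the largest rate of maximal quantum leakage that can survive independent noise. It equals the classical capacity for commuting encodings, and it is strictly larger for general encodings under generic noise. A leakage rate above the capacity is therefore not enough to guarantee that noise reduces the leakage. Three questions are left open.
\begin{itemize}
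\item \textit{Exact Value for Depolarizing Noise}: The formula in Theorem~\ref{thm:formula} is regularized. We do not know whether the maximum of~\eqref{eq:qubit} over $b$ equals $\LL(\mathcal D_{p,2})$.
\item \textit{Strong Converse}: Above $\LL$, Theorem~\ref{thm:formula} shows only that the loss stays bounded away from zero. We do not know whether it is linear in $k$ at every such rate.
\item \textit{Separable Encodings}: Non-commutativity is necessary to exceed $C$. It remains to be seen whether, under depolarizing noise, the states $\rho^x$ must also be entangled.
\end{itemize}

\appendix
\section{Proofs of the Results}\label{sec:proofs}

\subsection{Proof of Lemma~\ref{lem:oneshot}}\label{pf:oneshot}
Put $M=2^q$. Suppose that $\Q(\brho)\leq q$. By~\eqref{eq:sdp}, there is a state $\sigma$ with $\rho^x\preceq M\sigma$ for all $x$. Let $\rho_{RA}$ be the pure state $\sum_j\ket{j}\otimes\sigma^{1/2}\ket{j}$. Let $T_x$ be the transpose of $\sigma^{-1/2}\rho^x\sigma^{-1/2}/M$, with inverses taken on the support. Then $0\preceq T_x\preceq\one$ and $\tr_R[(T_x\otimes\one)\rho_{RA}]=\rho^x/M$. In particular, $\tr(\rho_RT_x)=1/M$. With an optimal POVM for $\N(\brho)$, the sum in~\eqref{eq:oneshot} equals $2^{\Q(\N(\brho))}/M$. This proves ``$\leq$''.

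Conversely, take any feasible point in~\eqref{eq:oneshot}. Replace each $T_y$ by a convex combination of $T_y$ and $\one$ so that $\tr(\rho_RT_y)=1/M$. This does not decrease the sum. The operators
\begin{align*}
\rho^y:=M\tr_R[(T_y\otimes\one)\rho_{RA}]
\end{align*}
are states with $\rho^y\preceq M\rho_A$. They therefore form an encoding with $\Q(\brho)\leq q$. By~\eqref{eq:sdp}, $2^{\Q(\N(\brho))}\geq\sum_y\tr[F_y\N(\rho^y)]$, which is $M$ times the sum in~\eqref{eq:oneshot}.

\subsection{Proof of Proposition~\ref{prop:layers}: Two-Layer Encoding}\label{pf:layers}
First let $m=1$. Write $r=r_1+r_2$, where $r_1$ is zero or lies in $(0,I(U;B))$, and $r_2$ is zero or lies in $(0,I(R;Y|U))$. For strings $\bu,\by$ of length $k$, let $\rho^{\bu}$ and $F^{\bu}_{\by}$ denote the corresponding tensor products.

We first find tests $T_{\bu,\by}$ on $R^k$ such that $\tr(\rho^{\bu}_{R^k}T_{\bu,\by})\leq2^{-kr_2}$ for all $\bu,\by$, and such that
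\begin{align*}
\alpha(\bu):=\sum_{\by}\tr\big[(T_{\bu,\by}\otimes F^{\bu}_{\by})\N^{\otimes k}(\rho^{\bu})\big]\in[0,1]
\end{align*}
has mean tending to one under $p^{\otimes k}$. If $r_2=0$, take $T_{\bu,\by}=\one$. Otherwise, let $p(y|u)$ be the outcome distribution and set
\begin{align*}
\omega&=\sum_{u,y}p_u\proj{u,y}\otimes\tr_B[(\one\otimes F^u_y)\N(\rho^u)],&
\pi&=\sum_{u,y}p_u\,p(y|u)\proj{u,y}\otimes\rho^u_R.
\end{align*}
Then $D(\omega\|\pi)=I(R;Y|U)$. For some $\delta>0$, (F2) gives tests that accept $\omega^{\otimes k}$ with probability tending to one and accept $\pi^{\otimes k}$ with probability at most $2^{-k(r_2+\delta)}$. Only their diagonal blocks $T_{\bu,\by}$ enter these probabilities. By Markov's inequality, the pairs $(\bu,\by)$ with $\tr(\rho^{\bu}_{R^k}T_{\bu,\by})>2^{-kr_2}$ have probability at most $2^{-k\delta}$. This probability is the same under $\omega^{\otimes k}$ and $\pi^{\otimes k}$. Setting those blocks to zero gives the required tests.

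Next, draw $K=\lceil2^{kr_1}\rceil$ codewords $\bu_1,\dots,\bu_K$ from $p^{\otimes k}$. Apply (F1) to the states $\N(\rho^u_A)$; if $r_1=0$, decoding is trivial. We obtain a codebook and a decoding POVM $\{D_j\}$ on $B^k$, with error probabilities $\xi_j$, such that
\begin{align*}
\xi:=\frac1K\sum_j\big(\xi_j+1-\alpha(\bu_j)\big)\to0.
\end{align*}
Apply Lemma~\ref{lem:oneshot} to the state $K^{-1}\sum_j\proj{j}\otimes\rho^{\bu_j}$, with $j$ included in the reference. Index the outcomes by $(j,\by)$, and use
\begin{align*}
T_{j,\by}=\proj{j}\otimes T_{\bu_j,\by},\qquad F_{j,\by}=D_j^{1/2}F^{\bu_j}_{\by}D_j^{1/2}.
\end{align*}
The operators $F_{j,\by}$ form a POVM, and each $T_{j,\by}$ has probability at most $2^{-kr_2}/K\leq2^{-kr}$. For each $j$, the operator $\sum_{\by}T_{\bu_j,\by}\otimes F^{\bu_j}_{\by}$ lies between $0$ and $\one$. Hence (F3), applied to $\one\otimes D_j$, gives
\begin{align*}
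2^{\Gamma_{\N^{\otimes k}}(kr)-kr}\geq\frac1K\sum_j\big(\alpha(\bu_j)-2\sqrt{\xi_j}\big)\geq1-\xi-2\sqrt\xi\to1.
\end{align*}

For general $m$, choose $r'$ with $mr<r'<I(U;B^m)+I(R;Y|U)$. Use the construction for $\N^{\otimes m}$ at rate $r'$ on $\lfloor k/m\rfloor$ blocks. Put the remaining inputs in a fixed state and ignore their outputs. For large $k$ we have $\lfloor k/m\rfloor r'\geq kr$, so the tests are feasible in Lemma~\ref{lem:oneshot} with $q=kr$.

\subsection{Proof of Theorem~\ref{thm:formula}}\label{pf:formula}
Product states and product POVMs show that $J$ is superadditive. Data processing gives $J(\N^{\otimes k})\leq kC_E(\N)$. Thus $J_\infty:=\lim_kJ(\N^{\otimes k})/k$ exists and equals the supremum over $k$. By Proposition~\ref{prop:layers} with constant $U$, every rate below $J_\infty$ survives.

For the converse, consider a feasible point in~\eqref{eq:oneshot} with value $s$. The test $\sum_yT_y\otimes\proj{y}$ accepts the joint state of $R$ and $Y$ with probability $s$. It accepts the product of the marginals with probability at most $2^{-q}$. Data processing for relative entropy gives
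\begin{align}\label{eq:fano}
I(R;Y)\geq sq-h(s)\geq sq-1.
\end{align}
Apply this to $\N^{\otimes k}$ with $q=kr>0$. It follows that $2^{\Gamma_{\N^{\otimes k}}(kr)-kr}\leq(kJ_\infty+1)/(kr)$. No rate above $J_\infty$ survives, and the last claim follows as well.

\subsection{Proof of Theorem~\ref{thm:commuting}: Commuting Encodings}\label{pf:commuting}
Let $\rho^x=\sum_z\rho^x(z)\proj{z}$ have leakage at most $q$, and put $M=2^q$. Measuring in the common eigenbasis shows that $\sum_z\max_x\rho^x(z)\leq M$. Let $\sigma(z)$ be the distribution proportional to $\max_x\rho^x(z)$. On its support, define $T_x(z)=\rho^x(z)/(M\sigma(z))\in[0,1]$. If $\{F_x\}$ is optimal for $\N(\brho)$, then
\begin{align*}
\sum_z\sigma(z)T_x(z)=\frac1M,\qquad s:=2^{\Q(\N(\brho))-q}=\sum_{z,x}\sigma(z)\tr[F_x\N(\proj{z})]\,T_x(z).
\end{align*}
This is a feasible point in~\eqref{eq:oneshot} with a classical reference $Z\sim\sigma$. Hence~\eqref{eq:fano} gives $sq-1\leq I(Z;Y)\leq\chi(\N)$. Applying this to $\N^{\otimes k}$ shows that $\LL^{\mathrm{com}}\leq C$.

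To prove~\eqref{eq:round}, draw $K=\lfloor M\rfloor$ codewords $\ket{z_1},\dots,\ket{z_K}$ independently from $\sigma$. The receiver measures $\{F_x\}$. On outcome $x$, it marks each index $j$ independently with probability $T_x(z_j)$. It outputs the marked index if there is exactly one, and an arbitrary index otherwise. The codewords that were not sent are independent of $x$, so each is marked with probability $1/M$. The expected success probability is therefore at least $s(1-1/M)^{K-1}\geq s/e$. Thus $s\leq eP_{\N}(K)$.

It remains to show that $\LL^{\mathrm{com}}\geq C$. Let $0<r<C$ and $K=\lfloor2^{kr}\rfloor\leq d_A^k$. There are codes with pure codewords $\psi_1,\dots,\psi_K$, decoders $\{D_j\}$, and average error $\xi\to0$. We make the codewords orthogonal. Put $G_j=(\N^{\otimes k})^\dag(D_j)$. Let $\Psi$ and $V$ be the matrices with columns $\psi_j$ and $G_j\psi_j$, respectively. Since $VV^\dag\preceq\sum_jG_j^2\preceq\one$,
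\begin{align*}
\|\Psi\|_1\geq\tr(V^\dag\Psi)=K(1-\xi).
\end{align*}
The polar decomposition of $\Psi$ gives orthonormal vectors $\phi_j$ with $\sum_j\langle\phi_j|\psi_j\rangle=\|\Psi\|_1$. Hence $K^{-1}\sum_j\|\phi_j-\psi_j\|^2\leq2\xi$. With the same decoder, the codewords $\phi_j$ have average error at most $\xi+\sqrt{2\xi}$. They form a commuting encoding whose leakage is $\log K\leq kr$ before the noise and, by~\eqref{eq:sdp}, $kr-o(1)$ after it.

\subsection{Proof of Proposition~\ref{prop:bounds}}\label{pf:bounds}
The lower bound follows from Theorem~\ref{thm:commuting}. The bound by $C_E$ follows from Theorem~\ref{thm:formula} and $J(\N^{\otimes k})\leq kC_E(\N)$. The dimension bounds hold because $\Gamma_{\N^{\otimes k}}\leq k\log\min\{d_A,d_B\}$. For classical-quantum channels, $C=C_E$. For measurement channels, reading the output in the basis $\{\ket{y}\}$ gives $I(R;Y)=I(R;B)$, so $J=C_E$.

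\subsection{Proof of Theorem~\ref{thm:gap}: Exceeding the Classical Capacity}\label{pf:gap}
Fix Hermitian unitaries $H_1,\dots,H_n$ that span the operators on $A$. They can be chosen among $\one$ and the reflections $\one-2\proj{\phi}$. For real $t$, define
\begin{align*}
\Delta_a(G):=\N(\mathrm i[H_a,G]),\qquad\N_t(G):=(1-t)\N(G)+\frac tn\sum_{a=1}^n\N(H_aGH_a).
\end{align*}
These maps preserve Hermiticity. Each $\N_t$ preserves the trace, and each $\Delta_a$ has traceless outputs. Since $\N$ has full rank, we can fix $\eta\in(0,1/4)$ such that $\N_t$ and $\N_t\pm\eta\Delta_a$ are full-rank channels for all $|t|\leq\eta$ and all $a$.

\begin{lemma}\label{lem:factor}
There are linear maps $\Theta_a$ on the operators on $B$ such that $\N-\Ncl=\sum_a\Theta_a\circ\Delta_a$.
\end{lemma}
\begin{proof}
By linear algebra, it suffices to show that $\N(G)=\Ncl(G)$ whenever $\Delta_a(G)=0$ for all $a$. For such $G$ and all operators $H$ and $F$,
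\begin{align*}
0=\tr\big(F\N([H,G])\big)=\tr\big(H[G,\N^\dag(F)]\big).
\end{align*}
Thus $G$ commutes with $\mathcal M$. Put $E=\N^\dag(F)\in\mathcal M$. Then $\tr(GE)=\tr(GVEV^\dag)$ for every unitary $V\in\mathcal M$. The Haar average of $VEV^\dag$ lies in the center of $\mathcal M$ and has the same trace against each $P_j$ as $E$. It therefore equals $\sum_jP_j\tr(P_jE)/\tr P_j$. Consequently,
\begin{align*}
\tr(F\N(G))=\tr(GE)=\sum_j\tr(P_jG)\frac{\tr(F\N(P_j))}{\tr P_j}=\tr(F\Ncl(G))
\end{align*}
for all $F$.
\end{proof}

\begin{lemma}\label{lem:log}
Let $Y$ be uniform on $\{+1,-1\}$, and let $\tau_\pm$ be the conditional states of a system $R$. Let $\ket{0},\ket{a}$ be orthonormal, and put $O_a=\mathrm i(\ket{0}\bra{a}-\ket{a}\bra{0})$. Suppose that $\frac12\bra{0}(\tau_++\tau_-)\ket{0}=1-\epsilon$ with $0<\epsilon<1/2$. Then
\begin{align*}
I(R;Y)\geq\frac{\mu^2}{4}\log\frac{1-\epsilon}{\epsilon},\qquad\text{where }\mu:=\tfrac12\tr[O_a(\tau_+-\tau_-)].
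\end{align*}
\end{lemma}
\begin{proof}
Let $\Pi=\proj{0}+\proj{a}$. The channel $\tau\mapsto\Pi\tau\Pi+\tr[(\one-\Pi)\tau]\proj{a}$ does not increase $I(R;Y)$, and it preserves $\epsilon$ and $\mu$. We may therefore assume that $R$ is a qubit. Write the Bloch vectors of $\tau_\pm$ as $v\pm w$. Then $|v|\geq1-2\epsilon$. Also $|w|\geq|\mu|$, because $O_a$ is a Pauli operator up to sign. By convexity of $g$,
\begin{align*}
I(R;Y)&=\tfrac12g(|v+w|^2)+\tfrac12g(|v-w|^2)-g(|v|^2)\\
&\geq g(|v|^2+|w|^2)-g(|v|^2)\geq g'\big((1-2\epsilon)^2\big)\,\mu^2.
\end{align*}
The claim follows from~\eqref{eq:g}.
\end{proof}

The following positive constants depend only on $\N$ and on the choices made above:
\begin{gather*}
\gamma=C(\N)-C(\Ncl),\qquad\kappa=\sum_a\|\Theta_a\|_\diamond,\qquad c_0=\frac{2\log d_B}{\eta},\\
c_1=4(1+\log d_B),\qquad s_0=\frac{\gamma^2}{4\kappa c_1^2}.
\end{gather*}
Here $\|\cdot\|_\diamond$ is the completely bounded trace norm. Fix
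\begin{align}\label{eq:eps}
0<\epsilon\leq\min\Big\{\eta,\ \frac{\gamma}{4c_0},\ \frac{\gamma^2}{8c_1^2}\Big\}.
\end{align}
Choose $k$ and an ensemble $\{p_u,\psi^u\}$ of states on $A^k$ whose Holevo information after $\N^{\otimes k}$ is at least $k(C(\N)-c_0\epsilon)$.

Let $R$ have orthonormal basis $\ket{0},\dots,\ket{n}$. Define an isometry from $A$ to $RA$ by
\begin{align*}
W=\sqrt{1-\epsilon}\,\ket{0}\otimes\one+\sqrt{\epsilon/n}\sum_{a=1}^n\ket{a}\otimes H_a.
\end{align*}
Direct calculation gives
\begin{align}\label{eq:W}
\N\big(\tr_R[WGW^\dag]\big)=\N_\epsilon(G),\qquad
\N\big(\tr_R[(O_a\otimes\one)WGW^\dag]\big)=\sqrt{\frac{\epsilon(1-\epsilon)}n}\,\Delta_a(G).
\end{align}
We apply Proposition~\ref{prop:layers} to the states $\rho^u=W^{\otimes k}\psi^u(W^\dag)^{\otimes k}$ on $R^kA^k$. Their outputs on $B^k$ are $\beta^u:=\N_\epsilon^{\otimes k}(\psi^u)$. From now on, $I(U;B^k)$ refers to these outputs.

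\medskip\noindent\textit{Step 1: The loss in the first layer is $O(\epsilon k)$.}
We have $\N=(1-\theta)\N_\epsilon+\theta\N_{-\eta}$ with $\theta=\epsilon/(\epsilon+\eta)\leq\epsilon/\eta$. Thus $\N^{\otimes k}$ is a mixture of channels that apply $\N_{-\eta}$ on a random set $S$ of mean size $\theta k$ and $\N_\epsilon$ elsewhere. For a fixed $S$, discarding the outputs in $S$ lowers the Holevo information by at most $2|S|\log d_B$ and leaves marginals of the states $\beta^u$. The Holevo information of a fixed ensemble is convex in the channel. Hence $k(C(\N)-c_0\epsilon)\leq I(U;B^k)+2\theta k\log d_B$, and so
\begin{align}\label{eq:step1}
\frac1kI(U;B^k)\geq C(\N)-2c_0\epsilon\geq C(\Ncl)+\frac\gamma2.
\end{align}

\medskip\noindent\textit{Step 2: The outputs are sensitive to local rotations.}
Let $\delta^u_{\ell,a}$ be the Hermitian operator obtained from $\psi^u$ by applying $\Delta_a$ at site $\ell$ and $\N_\epsilon$ at all other sites. Put
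\begin{align*}
s^u_\ell=\max_a\|\delta^u_{\ell,a}\|_1,\qquad\bar s=\frac1k\sum_{\ell=1}^k\sum_up_us^u_\ell.
\end{align*}
We claim that $\bar s\geq s_0$. Let $\tilde\beta^{u,\ell}$ be obtained from $\psi^u$ by applying $\Ncl$ at site $\ell$ and $\N_\epsilon$ elsewhere. Lemma~\ref{lem:factor} and $\|\N_\epsilon-\N\|_\diamond\leq2\epsilon$ give
\begin{align*}
\|\beta^u-\tilde\beta^{u,\ell}\|_1\leq2\epsilon+\kappa s^u_\ell.
\end{align*}
In the state $\sum_up_u\proj{u}\otimes\tilde\beta^{u,\ell}$, the system $B_\ell$ is an output of $\Ncl$. Its mutual information with all the other systems, $UB_{\neq\ell}$, is therefore at most $C_E(\Ncl)=C(\Ncl)$. The chain rule, (F4), and concavity of the square root now give
\begin{align*}
\frac1kI(U;B^k)=\frac1k\sum_\ell I(U;B_\ell|B_{<\ell})\leq\frac1k\sum_\ell I(B_\ell;UB_{\neq\ell})\leq C(\Ncl)+c_1\sqrt{\epsilon+\kappa\bar s/2}.
\end{align*}
Comparing with~\eqref{eq:step1} yields $\epsilon+\kappa\bar s/2\geq\gamma^2/(4c_1^2)$. By~\eqref{eq:eps}, $\bar s\geq s_0$.

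\medskip\noindent\textit{Step 3: One measurement detects the rotations at all sites.}
Fix $u$ and omit it from the notation. For each $\ell$, choose $a_\ell$ attaining $s_\ell$, and write $\delta_\ell=\delta_{\ell,a_\ell}$. For $\by\in\{+1,-1\}^k$, let
\begin{align*}
\beta_{\by}=\Big(\bigotimes_{\ell=1}^k(\N_\epsilon+y_\ell\,\eta\,\Delta_{a_\ell})\Big)(\psi).
\end{align*}
These operators are states by the choice of $\eta$. Expanding the tensor product shows that
\begin{align*}
2^{-k}\sum_{\by}\beta_{\by}=\beta,\qquad2^{-k}\sum_{\by}y_\ell\beta_{\by}=\eta\,\delta_\ell.
\end{align*}
The state $\beta$ is positive definite because $\N_\epsilon^{\otimes k}$ has full rank. We use the pretty good measurement~\cite{hw} of this auxiliary family,
\begin{align*}
F_{\by}=2^{-k}\beta^{-1/2}\beta_{\by}\beta^{-1/2},
\end{align*}
and apply it to the part $B^k$ of the actual state $\N^{\otimes k}(\rho)$. Since $\tr(\beta F_{\by})=2^{-k}$, the outcome $Y=(Y_1,\dots,Y_k)$ consists of independent uniform signs. However the references are correlated with one another, it follows that
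\begin{align}\label{eq:super}
I(R^k;Y)=\sum_\ell I(R^k;Y_\ell|Y_{<\ell})=\sum_\ell I(R^kY_{<\ell};Y_\ell)\geq\sum_\ell I(R_\ell;Y_\ell).
\end{align}

The reference $R_\ell$ has weight $1-\epsilon$ on $\ket{0}$. Let $\mu_\ell$ be the quantity $\mu$ of Lemma~\ref{lem:log} for $R_\ell$, $Y_\ell$, and $a_\ell$. It is the expectation of the product of $O_{a_\ell}$ on $R_\ell$ and the operator $\sum_{\by}y_\ell F_{\by}=\eta\beta^{-1/2}\delta_\ell\beta^{-1/2}$ on $B^k$. By~\eqref{eq:W},
\begin{align*}
\mu_\ell=\eta\sqrt{\frac{\epsilon(1-\epsilon)}n}\,\tr\big(\beta^{-1/2}\delta_\ell\beta^{-1/2}\delta_\ell\big)\geq\eta\sqrt{\frac{\epsilon(1-\epsilon)}n}\;s_\ell^2.
\end{align*}
The inequality is the usual comparison between the $\chi^2$-divergence and the trace norm~\cite{temme}. It follows from H\"older's inequality $\|\delta_\ell\|_1\leq\|\beta^{1/4}\|_4^2\,\|\beta^{-1/4}\delta_\ell\beta^{-1/4}\|_2$, since $\|\beta^{1/4}\|_4=1$.

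Insert Lemma~\ref{lem:log} into~\eqref{eq:super} and average over $u$. Convexity of $s\mapsto s^4$ and Step~2 give
\begin{align}\label{eq:step3}
\frac1kI(R^k;Y|U)\geq\frac{\eta^2s_0^4}{4n}\,\epsilon(1-\epsilon)\log\frac{1-\epsilon}\epsilon.
\end{align}

\medskip\noindent\textit{Step 4: The gain exceeds the loss.}
Proposition~\ref{prop:layers} with $m=k$, together with~\eqref{eq:step1} and~\eqref{eq:step3}, shows that
\begin{align*}
\LL(\N)\geq C(\N)+\epsilon\Big[\frac{\eta^2s_0^4}{4n}(1-\epsilon)\log\frac{1-\epsilon}\epsilon-2c_0\Big]
\end{align*}
for every $\epsilon$ satisfying~\eqref{eq:eps}. None of $\eta$, $s_0$, $n$, and $c_0$ depends on $\epsilon$ or $k$. The bracket is therefore positive for small $\epsilon$, which proves the theorem.

\subsection{Proof of Corollary~\ref{cor:generic}}\label{pf:generic}
(i) If $\mathcal M$ is the full matrix algebra, then $C(\Ncl)=0$. Since $d_A\geq2$, the channel $\N$ is not constant, so $C(\N)>0$. Theorem~\ref{thm:gap} applies.

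The channels form a convex body in the real affine space of maps that preserve Hermiticity and trace. Its interior consists of the full-rank channels. Let $\{F_j\}$ be a Hermitian basis of the operators on $B$. By the double commutant theorem, $\mathcal M$ is the full algebra exactly when the linear map $G\mapsto([G,\N^\dag(F_j)])_j$ has rank $d_A^2-1$, the largest possible value. This says that a certain real polynomial in $\N$, the sum of the squared moduli of the minors of that size, is nonzero.

The polynomial does not vanish identically. To see this, take Hermitian $G_1,G_2$ that generate the full algebra on $A$, and linearly independent traceless Hermitian $S_1,S_2$ on $B$. The map
\begin{align*}
\rho\mapsto\tr(\rho)\one/d_B+\tr(G_1\rho)S_1+\tr(G_2\rho)S_2
\end{align*}
belongs to the affine space, and the range of its adjoint contains $G_1$ and $G_2$. The zero set of the polynomial is thus closed and has measure zero, as does the boundary of the convex body. Finally, for $0<p<1$, the channel $\mathcal D_{p,d}$ has full rank and a surjective adjoint.

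(ii) A unital $*$-algebra of $2\times2$ matrices is either commutative or the full algebra. In the first case, $\N=\Ncl$ is classical-quantum. In the second, (i) gives $\LL>C$. Proposition~\ref{prop:bounds} gives $\LL=C$ for all classical-quantum channels.

\subsection{Proof of Theorem~\ref{thm:qubit}: Unital Qubit Channels}\label{pf:qubit}
Unitaries before and after the channel change neither $\LL$ nor $C$. By the singular value decomposition, we may assume that the channel is diagonal in the basis of Pauli operators $\sigma_x,\sigma_y,\sigma_z$, with $\N(\sigma_z)=\lambda_1\sigma_z$ and $\N(\sigma_x)=\lambda_2\sigma_x$. Any sign is absorbed in the coefficient of $\sigma_y$.

Use Proposition~\ref{prop:layers} with $m=1$ and a uniform sign $U$. Let $\rho^u_{RA}$ purify $\tau_u=(\one+u\sqrt b\,\sigma_z)/2$, and measure $F_y=(\one+y\sigma_x)/2$ for $y=\pm1$. Then $I(U;B)=g(\lambda_1^2b)$. Given $u$, the outcome $Y$ is uniform and $R$ has entropy $1-g(b)$. Given $u$ and $y$, the state of $R$ has the same spectrum as
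\begin{align*}
\tau_u^{1/2}(\one+y\lambda_2\sigma_x)\tau_u^{1/2}.
\end{align*}
This state has determinant $(1-b)(1-\lambda_2^2)/4$, so its squared Bloch length is $b+\lambda_2^2(1-b)$. Hence $I(R;Y|U)=g(b+\lambda_2^2(1-b))-g(b)$, which proves~\eqref{eq:qubit}.

Suppose that $\lambda_1<1$ and $\lambda_2>0$. By convexity, for $b<1$ the right side of~\eqref{eq:qubit} exceeds $C=g(\lambda_1^2)$ by at least
\begin{align*}
(1-b)\big[\lambda_2^2\,g'(b)-\lambda_1^2\,g'(\lambda_1^2)\big].
\end{align*}
This is positive when $b$ is close to one. If $\lambda_1=1$, then $C=1=\log d_A$. If $\lambda_2=0$, then $\lambda_3=0$ and $\N$ is classical-quantum. In both of these cases, Proposition~\ref{prop:bounds} gives $\LL=C$.

Finally, let $C<r<\LL$. The rate $r$ survives by Theorem~\ref{thm:formula}. By~\cite{kw}, there is $c>0$ such that $P_{\N^{\otimes k}}(\lfloor2^{kr}\rfloor)\leq2^{-ck}$ for large $k$. Inequality~\eqref{eq:round} then gives the bound on $\Gamma^{\mathrm{com}}$.

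\subsection{Proof of Proposition~\ref{prop:local}: Local Depolarizing Noise}\label{pf:local}
The channel $\mathcal D_{p,2}^{\otimes k}$ keeps a random set $S$ of qubits and replaces the others by maximally mixed states. Each qubit belongs to $S$ independently with probability $1-p$. For a fixed $S$, the output leakage is at most $\min\{|S|,\Q(\brho)\}$, by post-processing and the dimension bound. By~\eqref{eq:sdp}, $2^{\Q}$ is a maximum of linear functions of the encoding and is therefore convex. Averaging over $S$ proves the inequality.

If $1-p<r'<r$, splitting the sum at $j=kr'$ and applying Hoeffding's inequality gives
\begin{align*}
2^{\Gamma_{\mathcal D_{p,2}^{\otimes k}}(kr)-kr}\leq2^{-k(r-r')}+e^{-2k(r'-1+p)^2}.
\end{align*}
The right side decays exponentially in $k$, which proves the remaining claims.

\end{document}
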